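\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\conv}{\mathrm{conv}\,}

\begin{document}

\title{Game-by-Game Convergence Time Bounds for\\ Sharing Information Without Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the convergence time of a manager in Neely's information sharing game. On every sample path, the manager must come within $\epsilon$ of the baseline utility of each player and of the objective value of a $T$-slot lookahead plan. The original algorithm guarantees this after $O(T/\epsilon^3)$ rounds. This paper assigns an explicit integral $J(\epsilon)$ to each two-player game with compact utility sets in the unit square. One deterministic algorithm converges in $O(TJ(\epsilon))$ rounds in every such game, for every nondecreasing, concave, 1-Lipschitz objective. Conversely, in every such game and for small $\epsilon$, any causal manager whose objective is the utility of one player needs $\Omega(TJ(\epsilon))-T/\epsilon$ rounds. The converse assumes that $T\geq 2/\epsilon$, or that $T\geq 3$ and the utility sets are convex. In the two-location example of the original paper, with the sum objective and $T\geq 2/\epsilon$, a suitable set of possible rewards makes the optimal time $\Theta(T/\epsilon^{\gamma})$ for any prescribed $\gamma\in(1,2]$. For any number of players, the minimax error is identified exactly when the utility sets are convex and baselines are reported only at the end of each frame.
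\end{abstract}

\section{Introduction}

This paper asks how long a game manager must operate before its suggestions are guaranteed to be good. The setting is the managed repeated game of Neely \cite{neely}. On each round, $N$ players report what they know about an event $\omega(t)\in\Omega$, along with the baseline actions they would take on their own. The manager then suggests a joint action. Events and baselines are arbitrary sequences.

The manager has two goals. First, no player should earn less on average than under the baselines. Second, a concave function $\phi$ of the average utilities should match the \emph{$T$-slot lookahead} value. This is the value earned by a planner who sees each frame of $T$ rounds in advance and protects every player within that frame.

With a suitable parameter, the drift-plus-penalty algorithm of \cite{neely} meets both goals to within $\epsilon$ after $O(T/\epsilon^3)$ rounds. This bound treats all games alike. The aim here is to find the best possible time for each given game.

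\subsection{A game-dependent answer} \label{section:answer}

Consider two players. Let $U(\omega)\subseteq[0,1]^2$ be the compact set of utility vectors available under event $\omega$. For a \emph{price} $p\in[0,1]$ define $\pi(p)=(p,1-p)$ and:
\[ h_\omega(p)=\max_{u\in U(\omega)}\pi(p)\cdot u, \qquad \delta_\omega(p,r)=\frac{h_\omega(p-r)+h_\omega(p+r)}{2}-h_\omega(p) \]
Thus $\delta_\omega(p,r)$ is the expected loss from having to act before a fair coin sets the price to $p-r$ or $p+r$. For $0<\epsilon\leq 1/2$ define:
\begin{align}
\rho_\epsilon(p)&=\max\{r\in[0,\min(p,1-p)] : \delta_\omega(p,r)\leq\epsilon \mbox{ for all } \omega\in\Omega\} \nonumber\\
\sigma_\epsilon(p)&=\max[\rho_\epsilon(p),\epsilon] \nonumber\\
J(\epsilon)&=\int_0^1\frac{p(1-p)}{\sigma_\epsilon(p)^2}\,dp \label{eq:J}
\end{align}
Intuitively, $J(\epsilon)$ measures how long a random walk of prices can stay inside $(0,1)$ if each step must cost the manager $\epsilon$. It is at most $1/(6\epsilon^2)$.

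The main result is Theorem \ref{thm:main}. Suppose $\epsilon\leq 1/80$. Suppose also that $T\geq 2/\epsilon$, or that $T\geq3$ and all sets $U(\omega)$ are convex. Then the optimal convergence time $t^*$ for the objective $\phi(u)=u_2$ satisfies:
\begin{equation} \label{eq:intro}
c_1TJ(\epsilon)-T/\epsilon\;\leq\; t^*\;\leq\; c_2TJ(\epsilon)
\end{equation}
where $c_1,c_2>0$ do not depend on the game. The lower bound applies to randomized managers who know the game. The upper bound holds for all $T$ and all nondecreasing, concave, 1-Lipschitz objectives. It is achieved by a deterministic manager who does not know $\Omega$ in advance.

\subsection{Prior work on lookahead and tracking}

The closest results are those of Liang and Modiano \cite{liang}, who treat a lookahead target in adversarial networks. They extend the tracking algorithm of Andrews and Zhang \cite{andrews}, which replays decisions that turned out to be optimal in hindsight. For a finite event set, their argument gives a time of $O(|\Omega|T/\epsilon)$. They also give one network with an $\Omega(T)$ lower bound on cumulative error, which corresponds to a time of $\Omega(T/\epsilon)$.

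For infinite event sets and fixed $N$, a time of $O(T/\epsilon^2)$ can be obtained by combining response-based approachability \cite{bernstein} with the interleaving method for delayed feedback \cite{weinberger}. The algorithm below takes the ideas of tracking and interleaving from these works. Its Lyapunov function is fitted to the game.

Instance-dependent rates are known in neighboring problems. B\'ar\'any \cite{barany} characterizes online balancing of a finite set of vectors. Mannor and Perchet \cite{mannor} distinguish fast from slow approachability. Sandomirskiy \cite{sandomirskiy} gives conditions for bounded and for square-root growth of the value of a finite repeated game with incomplete information. The price martingales used below come from the theory of such games \cite{mertens}\cite{demeyer}; in particular, a random walk on a lattice of prices appears in \cite{domansky}.

For a single convex function, $\rho_\epsilon$ is essentially the local modulus used in convex regression by Simchowitz et al.\ \cite{simchowitz}, following \cite{cai}. Their sample complexity involves the integral of $1/\rho_\epsilon$. None of these works gives a lower bound for each individual managed game.

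\subsection{Inadequacy of standard lower bound arguments}

In a prediction problem, the adversary can choose the comparison point after the learner has acted. Here the manager sees the baseline first and can always copy it. The only hidden object is the lookahead plan. The adversary cannot choose that plan freely, because it solves an optimization problem built from the events of the given game.

The proof overcomes this by using a feature of the model in \cite{neely}: any joint action may be reported as the baseline. One event can therefore serve as an opportunity to pay a player or as an opportunity to charge that player. Lemma \ref{lem:frame} uses this freedom to finish a frame so that a newly drawn price becomes the correct one in hindsight. A given game may not allow this at every price. However, the losses from such failures telescope, and their expected total is $O(T)$ however long the game lasts.

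\section{Examples} \label{section:examples}

This section uses the location-reward game of \cite{neely}. Each player picks a location, and players at the same location split its reward evenly. There are two players and two locations. Location 1 has reward $2.2$. Location 2 has a reward $e$ that varies arbitrarily over a nonempty set $E\subseteq[6,10]$. Utilities are divided by 10 when errors are measured. Define $\cov_E(\epsilon)$ as the least number of intervals of length $\epsilon$ that cover $E$.

\subsection{Example 1: One restricted player}

As in Example 1 of \cite{neely}, suppose player 2 must use location 2. The players either \emph{separate} and earn $(2.2,e)$, or \emph{compete} and earn $(e/2,e/2)$. Take $\phi(u)=(u_1+u_2)/2$ and $T\geq 2/\epsilon$. Corollary \ref{cor:cover} shows that for each infinite set $E$, as $\epsilon\to0$, the optimal convergence time is $\Theta(T\cov_E(\epsilon)/\epsilon)$. In particular:
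\begin{itemize}
\item If $E$ is an interval of positive length, the time is $\Theta(T/\epsilon^2)$.
\item If $E$ is a middle-thirds Cantor set, the time is $\Theta(T/\epsilon^{1+\log 2/\log 3})$.
\item If $E=\{6+j^{-a}:j=1,2,\ldots\}$ with $a>0$, the time is $\Theta(T/\epsilon^{1+1/(1+a)})$.
\end{itemize}
Hence every exponent in $(1,2]$ occurs, even though the manager has only two options per round. In this example the upper bound can also be reached by quantizing $e$ and tracking as in \cite{liang}. The lower bound shows that no manager does better.

\subsection{Example 2: Short frames}

Keep the game of Example 1 and let $E=[6,6+1/T]$. A switch from competing to separating adds $2.2$ to the sum of utilities. It costs player 1 between $0.8$ and $0.8+1/(2T)$.

Suppose a plan for one frame makes $a$ such switches and $b$ reverse switches. If $a<b$, the sum decreases. If $a>b$, player 1 loses at least $0.8-b/(2T)>0$. A plan that protects both players must therefore have $a=b$, and then neither player gains. By concavity of $\phi$, a manager who copies the baselines has zero error.

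On the other hand, Corollary \ref{cor:cover} gives $J(\epsilon)=\Omega(1/(T\epsilon^2))$. So the lower bound in \eqref{eq:intro} fails when $T\epsilon$ is below a small constant. For nonconvex utility sets, the assumption $T\geq2/\epsilon$ cannot be weakened by more than a constant factor.

\subsection{Example 3: Unrestricted actions}

Now allow both players to use both locations. Corollary \ref{cor:free} gives a convergence time of at most $T\lceil 1/\epsilon\rceil$ for every $E$. Thus, for $E=[6,10]$, opening one more location to one player reduces the time from order $T/\epsilon^2$ to at most order $T/\epsilon$.

\section{The general model}

\subsection{Assumptions}

There are $N$ players and an arbitrary event set $\Omega$. Let $U(\omega)\subseteq[0,1]^N$ be the set of utility vectors produced by all joint actions under event $\omega$. Each $U(\omega)$ is assumed to be nonempty and compact. The game is called \emph{convex} if each $U(\omega)$ is convex. Inequalities between vectors are entrywise.

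A \emph{sample path} is any fixed sequence of events $\omega(t)\in\Omega$ and baseline utility vectors $x(t)\in U(\omega(t))$, for $t\in\{0,1,2,\ldots\}$. On round $t$, a causal manager sees $\omega(t)$, $U(\omega(t))$, and $x(t)$. It then selects $u(t)\in U(\omega(t))$, possibly at random. As in \cite{neely}, the players follow the suggestion. The vector $u(t)-x(t)$ is the \emph{gain} on round $t$.

The objective $\phi:[0,1]^N\to\mathbb{R}$ is assumed to be concave, nondecreasing in each entry, and 1-Lipschitz in the maximum norm. Weighted averages, $\min_i u_i$, and $\frac1N\sum_i\ln(1+u_i)$ are examples.

\subsection{Error and convergence time}

Frame $k$ consists of rounds $kT,\ldots,(k+1)T-1$. A \emph{plan} for the frame selects $z(t)\in U(\omega(t))$ on each of these rounds. It is \emph{feasible} if its total gain $\sum_t[z(t)-x(t)]$ is nonnegative. The lookahead value $\psi_T[k]$ of \cite{neely} is the largest value of $\phi(\frac1T\sum_tz(t))$ over feasible plans. It is attained, by compactness.

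Let bars denote averages over the first $KT$ rounds. Define:
\[ \err(K)=\max\left\{\max_i[\overline{x}_i-\overline{u}_i],\;\; \frac1K\sum_{k=0}^{K-1}\psi_T[k]-\phi(\overline{u})\right\} \]
The \emph{convergence time} is $t^*(\epsilon,T,\phi)=K_0T$, where $K_0$ is the least positive integer for which some causal manager has $\E[\err(K)]\leq\epsilon$ for all $K\geq K_0$ and all sample paths. No limit is placed on computation.

\subsection{Price processes}

Let $\mathcal{P}$ be the set of probability vectors in $\mathbb{R}^N$, and define $h_\omega(p)=\max_{u\in U(\omega)}p\cdot u$ for $p\in\mathcal{P}$. When $N=2$, the scalar $p$ is identified with the vector $\pi(p)$.

A \emph{price process} is defined on a finite probability space with a filtration $\mathcal{F}_k$. It consists of a martingale $p[0],\ldots,p[K]$ in $\mathcal{P}$, with $p[0]$ constant, and $\mathcal{F}_k$-measurable choices $\omega[k]\in\Omega$. Its \emph{variation} is:
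\[ \sum_{k=0}^{K-1}\E\left[h_{\omega[k]}(p[k+1])-h_{\omega[k]}(p[k])\right] \]
Each term lies in $[0,1]$, because $h_\omega$ is convex with values in $[0,1]$. Define $V_K(p)$ as the supremum of the variation over processes that start at $p$. Define $\Lambda(K)=\sup_pV_K(p)$.

\subsection{Basic facts for two players}

Suppose $N=2$. Let $q\in[0,1]$ be a random variable with finitely many values and mean $p$. Define:
\[ \tau(s)=\E[(q-s)^+]-(p-s)^+ \]
Jensen's inequality and the bound $(q-s)^+\leq q(1-s)$ give $0\leq\tau(s)\leq s(1-s)$. If $q=p\pm r$ with equal probabilities, then $\tau(s)=\frac12(r-|s-p|)^+$.

The slopes of $h_\omega$ lie in $[-1,1]$, so its second derivative is a measure $\nu_\omega$ on $(0,1)$ of mass at most 2. Since $h_\omega(q)$ is an affine function plus $\int(q-s)^+\nu_\omega(ds)$, one has:
\begin{equation} \label{eq:tau}
\E[h_\omega(q)]-h_\omega(p)=\int\tau\,d\nu_\omega, \qquad \delta_\omega(p,r)=\frac12\int(r-|s-p|)^+\nu_\omega(ds)
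\end{equation}

\begin{lem} \label{lem:basic} (Regularity)

a) The functions $\rho_\epsilon$ and $\sigma_\epsilon$ are 1-Lipschitz, and $\rho_\epsilon(p)\geq\min(\epsilon,p,1-p)$.

b) $J(\epsilon/c)\leq c^2J(\epsilon)$ for all $c\geq1$.
\end{lem}
\begin{IEEEproof}
If $|p'-p|\leq r$, then \eqref{eq:tau} gives $\delta_\omega(p',r-|p'-p|)\leq\delta_\omega(p,r)$. Hence $\rho_\epsilon(p')\geq\rho_\epsilon(p)-|p'-p|$. Also, \eqref{eq:tau} gives $\delta_\omega(p,r)\leq r$. This proves (a).

The function $\delta_\omega(p,\cdot)$ is convex and vanishes at 0, so $\delta_\omega(p,r/c)\leq\delta_\omega(p,r)/c$. Thus $\sigma_{\epsilon/c}\geq\sigma_\epsilon/c$, which proves (b).
\end{IEEEproof}

The subscript $\epsilon$ is dropped when it is fixed. Both directions of \eqref{eq:intro} use the function:
\[ F(p)=\int_0^1\frac{G(p,s)}{\sigma(s)^2}\,ds, \qquad G(p,s)=\min(p,s)\,[1-\max(p,s)] \]
Note that $0\leq G(p,s)\leq s(1-s)\leq 2G(1/2,s)$. Therefore $F\geq 0$ and $J/2\leq\max_pF(p)\leq J$. Further, $F(0)=F(1)=0$ and $F''=-1/\sigma^2$, so that:
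\begin{equation} \label{eq:F}
F(p)-\E[F(q)]=\int_0^1\frac{\tau(s)}{\sigma(s)^2}\,ds
\end{equation}

\section{A tracking algorithm}

\subsection{Virtual queues}

At the end of each frame, the manager computes an optimal feasible plan $z(t)$ for that frame. It keeps one vector queue for each position within a frame. Specifically, $Z(t)=0$ for $0\leq t<T$, and:
\begin{equation} \label{eq:update}
Z(t+T)=Z(t)+z(t)-u(t)
\end{equation}
The value $Z(t)$ depends only on earlier frames, so it is known on round $t$.

\begin{lem} \label{lem:queues} (Virtual queues) Fix $D\geq0$. If $Z_i(t)\leq D$ for all $i$ and all $t$ in frame $K$, then $\err(K)\leq D/K$.
\end{lem}
\begin{IEEEproof}
The sum of $Z(t)$ over frame $K$ is $KT(\overline z-\overline u)$. Hence $\overline u_i\geq\overline z_i-D/K\geq\overline x_i-D/K$ for all $i$. Monotonicity, the Lipschitz property, and concavity of $\phi$ give, in turn:
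\[ \phi(\overline u)\geq\phi(\min[\overline u,\overline z])\geq\phi(\overline z)-\frac DK\geq\frac1K\sum_{k=0}^{K-1}\psi_T[k]-\frac DK \]
\end{IEEEproof}

\subsection{Drift}

For a bounded function $W$ on $\mathcal P$, define the Lyapunov function:
\[ L(Z,W)=\sup_{p\in\mathcal P}\,[p\cdot Z+W(p)] \]
If $W\geq0$ then $L(Z,W)\geq\max_iZ_i$.

The next proof uses Fan's minimax theorem \cite{fan} in the following form. Suppose $X$ is compact and convex, $Y$ is convex, and the real function $f(x,y)$ is convex and continuous in $x$ and concave in $y$. Then $\min_x\sup_yf=\sup_y\min_xf$.

\begin{lem} \label{lem:drift} (Drift) Fix $\omega$, and let $W,W'$ be bounded functions on $\mathcal P$. Suppose that for every $p\in\mathcal P$ and every finitely valued random $q\in\mathcal P$ with mean $p$:
\begin{equation} \label{eq:condition}
\E[W(q)+h_\omega(q)]-h_\omega(p)\leq W'(p)
\end{equation}
Let $c=N$. Then for every $Z\in\mathbb R^N$ there is a $u\in U(\omega)$ such that:
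\[ L(Z+z-u,cW)\leq L(Z,cW') \quad \mbox{for all } z\in U(\omega) \]
If $U(\omega)$ is convex, the same holds with $c=1$.
\end{lem}
\begin{IEEEproof}
Let $C(p)$ be the supremum of $\E[W(q)+h_\omega(q)]$ over finitely valued $q$ with mean $p$. Then $C$ is concave and $W+h_\omega\leq C\leq W'+h_\omega$. Hence:
\[ \sup_{p}\;\min_{v\in\conv U(\omega)}\,[p\cdot Z+cC(p)-c\,p\cdot v]\leq L(Z,cW') \]
By the minimax theorem, a single $v\in\conv U(\omega)$ satisfies:
\begin{equation} \label{eq:v}
p\cdot Z+cC(p)-c\,p\cdot v\leq L(Z,cW') \quad \mbox{for all } p\in\mathcal P
\end{equation}

In the convex case with $c=1$, take $u=v$. Otherwise, move $v$ in the direction $(1,\ldots,1)$ until it reaches the boundary of $\conv U(\omega)$. This preserves \eqref{eq:v}. By Carath\'eodory's theorem in a supporting hyperplane, $v$ is now a mixture of at most $N$ points of $U(\omega)$. Let $u$ be one with weight at least $1/N$.

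In either case, $cv-u$ is a nonnegative combination of points of $U(\omega)$ with total weight $c-1$. So $p\cdot(cv-u)\leq(c-1)h_\omega(p)$. For all $z\in U(\omega)$ it follows that:
\[ p\cdot(Z+z-u)+cW(p)\leq p\cdot Z+c[h_\omega(p)+W(p)]-c\,p\cdot v \]
The result follows from $h_\omega+W\leq C$ and \eqref{eq:v}.
\end{IEEEproof}

For two players, the next lemma verifies \eqref{eq:condition} with $W=8\epsilon F$ and $W'=W+3\epsilon$.

\begin{lem} \label{lem:smooth} Let $N=2$. For every $\omega\in\Omega$ and every finitely valued $q\in[0,1]$ with mean $p$:
\[ \E[h_\omega(q)]-h_\omega(p)\leq3\epsilon+8\epsilon\,\big(F(p)-\E[F(q)]\big) \]
\end{lem}
\begin{IEEEproof}
By \eqref{eq:tau}, the left side is $\int\tau\,d\nu_\omega$. Call $s$ \emph{central} if $\min(s,1-s)\geq4\epsilon/3$. At all other points $\tau(s)\leq4\epsilon/3$, so those points contribute at most $8\epsilon/3$.

Fix a central $s$ and let $r=\rho(s)/4>0$. Averaging over $[s-r,s+r]$ does not decrease the convex function $s\mapsto\E[(q-s)^+]$. It increases $(p-s)^+$ by at most $r/4$, and only when $|s-p|\leq r$. Therefore:
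\begin{equation} \label{eq:average}
\tau(s)\leq\frac{2}{\rho(s)}\int_{s-r}^{s+r}\tau(\xi)\,d\xi+\frac{\rho(s)}{16}\,1\{|s-p|\leq r\}
\end{equation}

Define $S(\xi)$ as the set of central $s$ with $|s-\xi|\leq\rho(s)/4$. For $s\in S(\xi)$, Lemma \ref{lem:basic} gives:
\[ \tfrac45\rho(\xi)\leq\rho(s)\leq\tfrac43\rho(\xi), \qquad |s-\xi|\leq\rho(\xi)/3 \]
Suppose $S(\xi)$ is nonempty. Since $\rho(s)\leq\min(s,1-s)$, one has $\min(\xi,1-\xi)\geq\epsilon$, and so $\rho(\xi)=\sigma(\xi)$. Further, \eqref{eq:tau} gives:
\[ \epsilon\geq\delta_\omega(\xi,\rho(\xi))\geq\tfrac13\rho(\xi)\,\nu_\omega(S(\xi)) \]
That is, $\nu_\omega(S(\xi))\leq3\epsilon/\rho(\xi)$.

Now integrate \eqref{eq:average} over central $s$ with respect to $\nu_\omega$. The last term contributes at most $\frac{1}{12}\rho(p)\nu_\omega(S(p))\leq\epsilon/4$. After the order of integration is exchanged, the first term contributes at most:
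\[ \int_0^1\tau(\xi)\,\frac{5}{2\sigma(\xi)}\,\frac{3\epsilon}{\sigma(\xi)}\,d\xi \]
The result follows from \eqref{eq:F}, since $15/2\leq 8$ and $8/3+1/4\leq3$.
\end{IEEEproof}

\subsection{Performance for two players}

Fix $\epsilon\in(0,1/2]$. The manager does the following on each round $t$:
\begin{itemize}
\item (Lyapunov function) Compute $\sigma_t$, $F_t$, and $J_t$ by using the observed set $\{\omega(0),\ldots,\omega(t)\}$ in place of $\Omega$.
\item (Suggestions) Choose $u(t)$ as a vector $u\in U(\omega(t))$ that minimizes:
\begin{equation} \label{eq:rule}
\max_{p\in[0,1]}\left[\pi(p)\cdot(Z(t)-u)+h_{\omega(t)}(p)+16\epsilon F_t(p)\right]
\end{equation}
\item (Queue update) If the frame has ended, compute an optimal plan for it and apply \eqref{eq:update} to each of its rounds.
\end{itemize}

\begin{thm} \label{thm:upper} (Performance) Let $N=2$. For all positive integers $T$ and $K$, and on every sample path, this algorithm gives:
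\[ \err(K)\leq6\epsilon+\frac{16\epsilon J_{KT-1}}{K}\leq6\epsilon+\frac{16\epsilon J(\epsilon)}{K} \]
\end{thm}
\begin{IEEEproof}
Expression \eqref{eq:rule} is the maximum of $L(Z(t)+z-u,16\epsilon F_t)$ over $z\in U(\omega(t))$. Lemmas \ref{lem:drift} and \ref{lem:smooth}, applied to the observed set of events, therefore give:
\[ L(Z(t+T),16\epsilon F_t)\leq L(Z(t),16\epsilon F_t)+6\epsilon \]
Adding events can only decrease $\sigma_t$. Hence $J_t\leq J(\epsilon)$. Since $G(p,s)\leq s(1-s)$, it also follows that $F_{t+T}(p)-F_t(p)\leq J_{t+T}-J_t$ for all $p$.

In frame 0 one has $L(Z(t),16\epsilon F_t)\leq16\epsilon J_t$. By induction, for all $t$ in frame $k$:
\[ L(Z(t+T),16\epsilon F_t)\leq6\epsilon(k+1)+16\epsilon J_t \]
Take $k=K-1$ and apply Lemma \ref{lem:queues}.
\end{IEEEproof}

The first bound depends only on the events that have occurred. Difficult events cost nothing if they never appear.

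\section{A lower bound for every two-player game}

This section assumes $N=2$. It first constructs a price process with large variation. It then converts any price process into sample paths of the given game.

\subsection{A random walk of prices}

\begin{lem} \label{lem:walk} If $0<\epsilon\leq1/2$ and $1/\epsilon\leq K\leq J(\epsilon)/7$, then $\Lambda(K)\geq\epsilon(K/2-1)$.
\end{lem}
\begin{IEEEproof}
Let $p[0]$ maximize $F$. Define $p[k+1]=p[k]\pm\rho(p[k])$, with independent fair signs. This martingale is absorbed at 0 and 1.

Consider a step from $p$ to $q=p\pm\rho(p)$. Let $s$ lie between $p$ and $q$, at distance $x$ from $q$. The Lipschitz property gives $\sigma(s)\geq\sigma(p)-(\rho(p)-x)\geq x$. It also gives $\sigma(s)\geq\sigma(q)-x$. Hence $\sigma(s)\geq\max[x,\sigma(q)/2]$. Since $\sigma(q)\leq2\sigma(p)$, equation \eqref{eq:F} yields:
\[ F(p)-\E[F(q)]\leq\E\left[\int_0^{\sigma(p)}\frac{x\,dx}{\max[x,\sigma(q)/2]^2}\right]=\frac12+\ln2+\ln\sigma(p)-\E[\ln\sigma(q)] \]
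The terms in $\ln\sigma$ telescope over $k$. Using $\epsilon\leq\sigma\leq1$ and $\ln(1/\epsilon)\leq\ln K\leq0.4K$ gives:
\[ F(p[0])-\E[F(p[K])]\leq1.2K+\ln(1/\epsilon)\leq1.6K \]
Let $P$ be the probability of absorption by time $K$. Because $p[0]$ maximizes $F$, the left side is at least $PF(p[0])\geq PJ(\epsilon)/2\geq3.5PK$. Thus $P\leq1/2$. So the expected number of steps that start inside $(0,1)$ is at least $K/2$.

Call such a step \emph{capped} if $\rho(p)=\min(p,1-p)$. A capped step ends in absorption with probability at least $1/2$. The expected number of capped steps is therefore at most $2P\leq1$.

On every other such step, $\sup_\omega\delta_\omega(p,\rho(p))=\epsilon$, because $\sup_\omega\delta_\omega(p,r)$ is continuous in $r$. Choosing $\omega[k]$ to come arbitrarily close to this supremum proves the result.
\end{IEEEproof}

\subsection{Making a price correct in hindsight}

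Fix a finite nonempty set $\Omega_0\subseteq\Omega$. For $s\in[0,1)$ define the linear function:
\[ \ell_s(v)=\frac{\pi(s)\cdot v}{1-s}=\frac{s}{1-s}\,v_1+v_2 \]
For each $\omega\in\Omega_0$, fix a maximizer $w_\omega(s)$ of $\ell_s$ over $U(\omega)$. Let $y_\omega(s)$ be its first entry. For any nondecreasing function $y$ and any $p,q\in[0,1)$, define:
\[ I_y(p,q)=\int_p^q\frac{y(s)-y(p)}{(1-s)^2}\,ds \]
This is nonnegative for either order of $p$ and $q$. The value $y_\omega(s)$ is a subgradient of the convex function $\lambda\mapsto\max_{u\in U(\omega)}(\lambda u_1+u_2)$ at $\lambda=s/(1-s)$. Hence $y_\omega$ is nondecreasing, and integrating the subgradient gives:
\begin{equation} \label{eq:bregman}
\ell_q(w_\omega(q)-w_\omega(p))=I_{y_\omega}(p,q)
\end{equation}

Now define:
\[ A(s)=\max_{\omega\in\Omega_0}\Big[\max_{u\in U(\omega)}u_1-y_\omega(s)\Big], \qquad B(s)=\max_{\omega\in\Omega_0}\Big[y_\omega(s)-\min_{u\in U(\omega)}u_1\Big] \]
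These are the largest amounts that a decision $w_\omega(s)$ can take from, or give to, player 1 relative to some baseline. The function $A$ is nonincreasing and $B$ is nondecreasing. So $f=B-A$ is nondecreasing, with values in $[-1,1]$.

\begin{lem} \label{lem:frame} (Completing a frame) Let $T\geq3$ and $m=\lfloor T/3\rfloor$. Fix $\omega\in\Omega_0$, prices $p,q\in[0,1)$, and $\eta>0$. Suppose the first $m$ rounds of a frame have event $\omega$ and baseline $w_\omega(p)$. Then there are events and baselines for the other $T-m$ rounds, and a number $R$, such that:

a) Some feasible plan has total gain at least $(0,R-1)$.

b) Under any decisions, the total gain $g$ on the last $T-m$ rounds satisfies:
\[ \pi(q)\cdot g\leq(1-q)\Big[R-m\big(I_{y_\omega}(p,q)-2I_f(p,q)-\eta\big)\Big]+1 \]
In a convex game, the $-1$ in (a) and the $+1$ in (b) can be removed.
\end{lem}
\begin{IEEEproof}
\emph{Step 1 (an intermediate price).} First suppose $q\geq p$. For $s\in[p,q]$ let $d(s)=y_\omega(s)-y_\omega(p)$, and note that $d(s)\leq A(p)$. Call $s$ \emph{good} if $d(s)\leq2A(s)$. By monotonicity, the good points form an interval that contains $p$. If $s$ is not good, then $A(s)<d(s)/2$, and so:
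\[ d(s)\leq2[A(p)-A(s)]\leq2[f(s)-f(p)] \]
The points that are not good thus contribute at most $2I_f(p,q)$ to $I_{y_\omega}(p,q)$. Choose a good point $\mu$ close enough to the far end of the good interval that:
\begin{equation} \label{eq:mu}
I_{y_\omega}(p,\mu)\geq I_{y_\omega}(p,q)-2I_f(p,q)-\eta
\end{equation}
Let $\omega'$ attain the maximum in $A(\mu)$, and let $x'$ maximize $u_1$ over $U(\omega')$.

If $q<p$, let $d(s)=y_\omega(p)-y_\omega(s)\leq B(p)$ for $s\in[q,p]$, and call $s$ good if $d(s)\leq2B(s)$. A point that is not good has $d(s)\leq2[B(p)-B(s)]\leq2[f(p)-f(s)]$. So \eqref{eq:mu} again holds for some good $\mu$. In this case let $\omega'$ attain the maximum in $B(\mu)$, and let $x'$ minimize $u_1$ over $U(\omega')$.

\emph{Step 2 (cancelling the gain of player 1).} Define:
\[ v=w_\omega(\mu)-w_\omega(p), \qquad v'=w_{\omega'}(\mu)-x' \]
The pair $(v_1,v_1')$ is $(d(\mu),-A(\mu))$ in the first case and $(-d(\mu),B(\mu))$ in the second. Since $\mu$ is good, some real $a\in[0,2m]$ has $mv_1+av_1'=0$. Define $R$ by $mv+av'=(0,R)$. Applying $\ell_\mu$ and using \eqref{eq:bregman} gives:
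\begin{equation} \label{eq:R}
R=mI_{y_\omega}(p,\mu)+a\,\ell_\mu(v')\geq0
\end{equation}
In both cases, $(q-\mu)(u_1-x_1')\leq0$ for all $u\in U(\omega')$. Therefore:
\[ \ell_q(u-x')\leq\ell_\mu(u-x')\leq\ell_\mu(v') \]
Define $H=\max_{u\in U(\omega')}\pi(q)\cdot(u-x')$, which lies in $[0,1]$. The last display and \eqref{eq:R} show that:
\begin{equation} \label{eq:H}
aH\leq(1-q)\,[R-mI_{y_\omega}(p,\mu)]
\end{equation}

\emph{Step 3 (the remaining rounds).} Round $a$ up or down to an integer $a'\leq2m$ such that $mv_1+a'v_1'\geq0$. Give all of the last $T-m$ rounds the event $\omega'$. Give $a'$ of them the baseline $x'$, and give the rest the baseline $w_{\omega'}(q)$. On the latter rounds, no gain has a positive inner product with $\pi(q)$. Hence $\pi(q)\cdot g\leq a'H\leq aH+1$. Part (b) follows from \eqref{eq:H} and \eqref{eq:mu}.

Consider the plan that uses $w_\omega(\mu)$ on the first $m$ rounds, $w_{\omega'}(\mu)$ on the $a'$ selected rounds, and the baseline elsewhere. Its total gain is $mv+a'v'\geq(0,R-1)$. If $R\geq1$, this plan is feasible. If $R<1$, the plan that copies all baselines satisfies (a).

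In a convex game, let $\beta=a-\lfloor a\rfloor$ and select $\lfloor a\rfloor$ rounds to have baseline $x'$. If $\beta>0$, give one further round the baseline $\beta x'+(1-\beta)w_{\omega'}(q)$, and let the plan use $\beta w_{\omega'}(\mu)+(1-\beta)w_{\omega'}(q)$ on it. On that round the plan gains $\beta v'$, and every gain has inner product at most $\beta H$ with $\pi(q)$. So $\pi(q)\cdot g\leq aH$. The plan has total gain exactly $(0,R)$, and it is feasible by \eqref{eq:R}.
\end{IEEEproof}

\subsection{Performance of any causal manager}

For $\theta\in[0,1)$ define $\phi_\theta(u)=\theta u_1+(1-\theta)u_2$. Let $\Lambda^\theta$ and $J^\theta$ denote the values of $\Lambda$ and $J$ for the game with utility vectors $(u_1,\phi_\theta(u))$. In that game, $h_\omega(p)$ is replaced by $h_\omega(\theta+(1-\theta)p)$. Hence $\Lambda^\theta(K)$ is the supremum variation of price processes of the original game that stay in $[\theta,1]$. Note that $\phi_0(u)=u_2$ and $J^0=J$.

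\begin{thm} \label{thm:lower} (Converse) Let $N=2$, $\phi=\phi_\theta$, $T\geq3$, and $K\geq1$. For every causal manager, the supremum of $\E[\err(K)]$ over sample paths is at least:
\[ \frac{\lfloor T/3\rfloor}{T}\cdot\frac{\Lambda^\theta(K)-4}{K}-\frac2T \]
In a convex game, the term $2/T$ can be removed.
\end{thm}
\begin{IEEEproof}
Fix a price process in $[\theta,1)$ with variation $\lambda$. The value $\lambda$ can be made arbitrarily close to $\Lambda^\theta(K)$, since a process in $[\theta,1]$ can be contracted slightly toward $\theta$ and each $h_\omega$ is 1-Lipschitz. Let $\Omega_0$ be the finite set of events that the process uses.

Build frame $k$ by Lemma \ref{lem:frame} with $(\omega,p,q)=(\omega[k],p[k],p[k+1])$, and let $R[k]$ be the resulting number. This defines a distribution on finitely many sample paths. It suffices to bound the mean error of a deterministic manager under this distribution, because one can condition on the coins of a randomized manager.

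Let $g^0[k]$ and $g[k]$ be the manager's total gains on the first $m$ rounds and the last $T-m$ rounds of frame $k$. Define:
\[ Y[k]=(0,R[k]-1)-g^0[k]-g[k] \]
Then:
\begin{equation} \label{eq:certificate}
KT\,\err(K)\geq\pi(s)\cdot\sum_{k=0}^{K-1}Y[k] \quad \mbox{for all } s\in[\theta,1]
\end{equation}
Indeed, at $s=1$ the right side equals $KT(\overline x_1-\overline u_1)$. At $s=\theta$, Lemma \ref{lem:frame}(a) shows that it is at most $T\sum_k\psi_T[k]-KT\phi_\theta(\overline u)$. It is affine in $s$, so \eqref{eq:certificate} follows.

Put $s=p[K]$. The vector $Y[k]$ is $\mathcal F_{k+1}$-measurable, so:
\[ \E[\pi(p[K])\cdot Y[k]]=\E[\pi(p[k+1])\cdot Y[k]] \]
The vector $g^0[k]$ is $\mathcal F_k$-measurable, and the baseline on the first $m$ rounds is optimal at price $p[k]$. Thus:
\[ \E[\pi(p[k+1])\cdot g^0[k]]=\E[\pi(p[k])\cdot g^0[k]]\leq0 \]
Write $(\omega,p,q)$ for $(\omega[k],p[k],p[k+1])$. Lemma \ref{lem:frame}(b) now gives:
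\begin{equation} \label{eq:sum}
KT\,\E[\err(K)]\geq m\sum_{k=0}^{K-1}\E\big[(1-q)I_{y_\omega}(p,q)-2(1-q)I_f(p,q)\big]-Km\eta-2K
\end{equation}

By \eqref{eq:bregman}, $(1-q)I_{y_\omega}(p,q)=h_\omega(q)-\pi(q)\cdot w_\omega(p)$. Its mean is $\E[h_\omega(q)-h_\omega(p)]$, so these terms sum to $\lambda$.

For the other terms, define:
\[ \Gamma(q)=(1-q)\int_0^q\frac{f(s)}{(1-s)^{2}}\,ds \]
Since $|f|\leq1$, one has $|\Gamma(q)|\leq q\leq1$. Direct integration gives:
\[ (1-q)I_f(p,q)=\Gamma(q)-\frac{1-q}{1-p}\,\Gamma(p)-f(p)\,\frac{q-p}{1-p} \]
By the martingale property, its mean is $\E[\Gamma(p[k+1])-\Gamma(p[k])]$. These terms telescope to at most 2.

Hence the right side of \eqref{eq:sum} is at least $m(\lambda-4)-Km\eta-2K$. Let $\eta\to0$ and $\lambda\to\Lambda^\theta(K)$. In a convex game, use $R[k]$ in place of $R[k]-1$, and the term $2K$ does not arise.
\end{IEEEproof}

\subsection{The optimal convergence time}

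\begin{thm} \label{thm:main} (Convergence time) Consider any two-player game with nonempty compact sets $U(\omega)\subseteq[0,1]^2$. Let $0<\epsilon\leq1/80$.

a) For every $T\geq1$ and every nondecreasing, concave, 1-Lipschitz $\phi$:
\[ t^*(\epsilon,T,\phi)\leq800\,TJ(\epsilon) \]

b) Suppose $T\geq2/\epsilon$, or suppose $T\geq3$ and the game is convex. Then for every $\theta\in[0,1)$:
\[ t^*(\epsilon,T,\phi_\theta)\geq\frac{TJ^\theta(\epsilon)}{11200}-\frac T\epsilon \]
In particular, $\theta=0$ gives \eqref{eq:intro}.
\end{thm}
\begin{IEEEproof}
Use Theorem \ref{thm:upper} with parameter $\epsilon/7$. The error is at most $\epsilon$ whenever $K\geq16J(\epsilon/7)$. By Lemma \ref{lem:basic}(b), it suffices that $K\geq784J(\epsilon)$. Since $\sigma\leq 1/2$ implies $J(\epsilon)\geq2/3$, rounding up proves (a).

For (b), let $\epsilon'=40\epsilon$ and $K=\lfloor J^\theta(\epsilon')/7\rfloor$. Lemma \ref{lem:basic}(b) gives $K+1\geq J^\theta(\epsilon)/11200$. If $K<20/\epsilon'$, then $K+1\leq1/\epsilon$ and the claimed bound is not positive. Otherwise, Lemma \ref{lem:walk} gives:
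\[ \Lambda^\theta(K)-4\geq\epsilon'K/2-9/2>\epsilon'K/4=10\epsilon K \]
Also $\lfloor T/3\rfloor/T\geq1/5$. The first term in Theorem \ref{thm:lower} therefore exceeds $2\epsilon$, while the term $2/T$ is absent or at most $\epsilon$. So every manager has a sample path with $\E[\err(K)]>\epsilon$. Hence $t^*\geq(K+1)T$.
\end{IEEEproof}

No attempt has been made to optimize the constants. The next result evaluates $J$ for the game of Examples 1 and 2.

\begin{cor} \label{cor:cover} In the game of Example 1, for $\epsilon\leq1/80$, both $J(\epsilon)$ and $J^{1/2}(\epsilon)$ are $\Theta(\cov_E(\epsilon)/\epsilon)$, with constants independent of $E$. Hence, if $T\geq2/\epsilon$ and $\cov_E(\epsilon)$ exceeds an absolute constant:
\[ t^*(\epsilon,T,\phi_{1/2})=\Theta(T\cov_E(\epsilon)/\epsilon) \]
\end{cor}
\begin{IEEEproof}
For reward $e$, the function $h_\omega$ has one corner. It lies at $e/(2e-4.4)$, and the slope jumps there by $(e-2.2)/10$. In the transformed game with $\theta=1/2$, the corner lies at $2.2/(e-2.2)$ and the jump is half as large. In both cases the corner $s(e)\in[0.28,0.79]$ is a bi-Lipschitz function of $e$, and the jump $\kappa(e)$ lies in $[0.19,0.78]$.

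By \eqref{eq:tau}, $\delta_\omega(p,r)\leq\epsilon$ exactly when $r\leq|p-s(e)|+2\epsilon/\kappa(e)$. Let $d(p)$ be the distance from $p$ to $s(E)$. Then:
\[ \min[p,\,1-p,\,d(p)+2\epsilon]\leq\rho(p)\leq d(p)+11\epsilon \]
The set where $d(p)\leq\epsilon$ has length $\Theta(\epsilon\,\cov_E(\epsilon))$. On this set $\sigma(p)\leq12\epsilon$ and $p(1-p)\geq1/10$. This gives the lower bound on the integral \eqref{eq:J}.

For the upper bound, take an $\epsilon$-net of $s(E)$ with $O(\cov_E(\epsilon))$ points, and add the points 0 and 1. For each $p$, one of these points $b$ has $\sigma(p)\geq\max[\epsilon,|p-b|]$. Each point $b$ therefore contributes at most:
\[ \int_{-\infty}^{\infty}\frac{dp}{\max[\epsilon,|p-b|]^{2}}=\frac4\epsilon \]
The claim about $t^*$ follows from Theorem \ref{thm:main}.
\end{IEEEproof}

\section{More than two players}

The variation $\Lambda(K)$ bounds the error for any number of players. The bound is exact in a variant of the model. Say that baselines are \emph{late} if the manager learns them only at the end of each frame. The tracking algorithm is unaffected by this, because it uses baselines only to compute plans.

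\subsection{General games}

\begin{thm} \label{thm:general} Fix $N$, $T$, $K$, a game known to the manager, and a nondecreasing, concave, 1-Lipschitz $\phi$.

a) Even with late baselines, a deterministic manager achieves $\err(K)\leq N\Lambda(K)/K$ on every sample path. In a convex game the factor $N$ can be removed.

b) With late baselines, every causal manager has $\sup\E[\err(K)]\geq\Lambda(K)/K$, where the supremum is over sample paths.

Thus, for a convex game with late baselines, the minimax error is exactly $\Lambda(K)/K$.
\end{thm}
\begin{IEEEproof}
A price process of length $j+1$ can start with any event and any finitely valued martingale step, and then continue near-optimally. Hence \eqref{eq:condition} holds with $W=V_j$ and $W'=V_{j+1}$, for every $\omega$.

In frame $k$, choose $u(t)$ by Lemma \ref{lem:drift} with $j=K-k-1$. For each position in the frame, $L(Z(t),cV_{K-k})$ is then nonincreasing in $k$. It equals $c\Lambda(K)$ at $k=0$ and $\max_iZ_i(t)$ at $k=K$. Lemma \ref{lem:queues} proves (a).

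For (b), fix a price process and, as before, a deterministic manager. Give every round of frame $k$ the event $\omega[k]$ and a baseline that is optimal at price $p[k+1]$. The decisions in frame $k$ are $\mathcal F_k$-measurable. So for each round $t$ of that frame:
\[ \E\big[p[K]\cdot(x(t)-u(t))\big]=\E\big[h_{\omega[k]}(p[k+1])-p[k]\cdot u(t)\big]\geq\E\big[h_{\omega[k]}(p[k+1])-h_{\omega[k]}(p[k])\big] \]
Average over $t$, use $\err(K)\geq p[K]\cdot(\overline x-\overline u)$, and take the supremum over price processes.
\end{IEEEproof}

For two players, Theorem \ref{thm:lower} shows that seeing the baselines on time helps little. This fails for three players. Take a two-player game with unbounded $\Lambda(K)$; by Lemma \ref{lem:walk} and Corollary \ref{cor:cover}, Example 1 with $E=[6,10]$ is one. Replace each utility vector by:
\[ \big(u_1/2,\;u_2/2,\;1-(u_1+u_2)/2\big) \]
Prices with $p_3=0$ show that the new $\Lambda(K)$ is also unbounded. However, the new game has a constant sum, so every feasible plan has zero total gain. A manager who sees the baselines on time can copy them and incur zero error.

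\subsection{Unrestricted location games}

\begin{cor} \label{cor:free} Consider a location-reward game with $N$ players and $M\geq N$ locations. Suppose rewards are arbitrary in $[0,1]$ and every player may use every location. For every $T$ and every nondecreasing, concave, 1-Lipschitz $\phi$, a deterministic manager achieves $\err(K)\leq N(N-1)/(2K)$ for all $K$ and all sample paths.
\end{cor}
\begin{IEEEproof}
Let $r_1\geq\cdots\geq r_N$ be the $N$ largest rewards under event $\omega$, and set $r_{N+1}=0$. Let $S_j(p)$ be the sum of the $j$ largest entries of $p$. This is a convex function with values in $[j/N,1]$.

A shared location contributes to $p\cdot u$ at most its reward times the largest price among its occupants. So $p\cdot u$ is maximized by assigning players to distinct locations, with prices and rewards in the same order. Hence:
\[ h_\omega(p)=\sum_{j=1}^N(r_j-r_{j+1})S_j(p) \]
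Define $W=\sum_{j=1}^N(1-S_j)$, so that $0\leq W\leq(N-1)/2$. Since $r_j-r_{j+1}\leq1$, the function $W+h_\omega$ is concave. Thus \eqref{eq:condition} holds with $W'=W$. The decisions of Lemma \ref{lem:drift} keep $L(Z(t),NW)\leq N(N-1)/2$ for all $t$. Lemma \ref{lem:queues} completes the proof.
\end{IEEEproof}

\section{Conclusion}

This paper relates the convergence time of a game manager to the geometry of the game being played. For two players, with long frames or with convex utility sets and $T\geq3$, the optimal time for the hardest objective is $TJ(\epsilon)$, up to absolute constants and an additive $T/\epsilon$. One causal algorithm attains this in every such game. Even with two locations, the optimal exponent of $1/\epsilon$ can be any number in $(1,2]$.

Two questions remain open. For a prescribed objective $\phi_\theta$, the bounds match only when $J^\theta$ and $J$ have the same order. For three or more players who report their baselines on time, $\Lambda(K)$ gives an upper bound that is not always tight, and a game-by-game answer is not known.

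\end{document}
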